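# THE COST OF LEAST SQUARES SOLUTIONS OF UNBALANCED INCONSISTENT TRANSPORTATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** *A transportation problem whose demand exceeds its supply can be treated by applying a Han-type least squares algorithm to its primal-dual system of inequalities. We ask what the resulting plan costs. The set of least squares plans does not depend on the costs, and Han's algorithm can return the most expensive one. We prove that a truncated inner solver can nevertheless select a cheapest one exactly. We scale the dual variables by a large factor $\gamma$, perform $J$ extended Kaczmarz or diagonal weighting sweeps per iteration, restrict the step length to $[0,1]$, and take a gradient step whenever it is better. Suppose that costs and supplies are positive and that the shortage per node does not exceed the smallest demand. Then, from a zero dual vector, the plans converge linearly to a cheapest least squares plan whenever $J/\gamma^2$ is below a constant determined by the data, the solver and the initial plan. The order $\gamma^2$ is sharp in the following sense: from a suitable dual feasible start, the limit is a cheapest plan for small $J/\gamma^2$, and is exponentially close to a most expensive plan for large $J/\gamma^2$.*

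**Key words:** *inconsistent linear inequalities, least squares solutions, Han's algorithm, Kaczmarz Extended, transportation problem, closest feasible problem*

## 1. Introduction

Let $n$ sources with supplies $s_i$ serve $m$ destinations with demands $d_j$, at unit costs $c_{ij}$. A transport plan $y=(y_{ij})$ is sought as a solution of

$$\min\sum_{i,j}c_{ij}y_{ij}\quad\text{s.t.}\quad\sum_i y_{ij}\ge d_j,\quad\sum_j y_{ij}=s_i,\quad y\ge0.\tag{1.1}$$

We are interested in the case of a shortage, in which no plan is feasible:

$$\Delta=\sum_j d_j-\sum_i s_i>0.\tag{1.2}$$

Writing each equality as two inequalities and putting $h=(d,s,-s)$, we obtain a pair of dual programs

$$\min\{\langle c,y\rangle:By\ge h,\ y\ge0\},\qquad\max\{\langle h,w\rangle:w\in D\},\tag{1.3}$$

where $D=\{w\ge0:B^Tw\le c\}$. For any $\gamma>0$, their optimality conditions in the unknown $x=(y,u)$, with $u=\gamma w$, are

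$$By\ge h,\quad y\ge0,\qquad B^Tu\le\gamma c,\quad u\ge0,\qquad\langle c,y\rangle\le\ell(u):=\frac{\langle h,u\rangle}{\gamma}.\tag{1.4}$$

We call these three groups the primal rows, the dual rows and the gap row, and abbreviate the system as $Ax\le b$. Its least squares solutions are the minimizers of

$$f(x)=\tfrac12\|(Ax-b)_+\|^2.\tag{1.5}$$

With $I(x)=\{i:\langle A_i,x\rangle\ge b_i\}$, the method of Han (1980) reads as follows.

**Algorithm H** *Given $x^0$, repeat for $k=0,1,\dots$:*

**Step 1.** *Put $I=I(x^k)$ and $p^k=A_I^+(b_I-A_Ix^k)$.*

**Step 2.** *Find the smallest minimizer $\lambda^k\in\mathbb R$ of $f(x^k+\lambda p^k)$.*

**Step 3.** *Put $x^{k+1}=x^k+\lambda^kp^k$.*

**Theorem 1** (Han, 1980) *In exact arithmetic, **H** reaches a minimizer of $f$ after finitely many iterations.*

Carp et al. (2015, 2016) replaced the pseudoinverse by $J$ sweeps of a projection method, such as Kaczmarz Extended (**KE**; Popa, 1998) or Diagonal Weighting Extended (**DWE**; Popa, 2010). They studied the convergence of the residuals for sufficiently large $J$. The 2016 paper applies these methods to the primal-dual system of (1.1)–(1.2), whose standard form is (1.4) with $\gamma=1$, and reports the cost of the plan obtained.

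If (1.4) is consistent, the gap row forces the plan to be optimal. What does the computed plan cost when (1.4) is inconsistent? We show that the gap row then excludes no plan at all, so the answer depends on the algorithm. For a safeguarded Han-type algorithm it is governed by $J/\gamma^2$. Few sweeps give exactly a cheapest least squares plan, whereas many sweeps can give almost the most expensive one.

A cheapest least squares plan can of course be found in two stages, by first correcting the right hand side. The corrected problem is also solved by augmented Lagrangian and primal-dual splitting methods, whose multipliers diverge (Chiche and Gilbert, 2016; Malitsky, 2017; Applegate et al., 2021; Andrews et al., 2025). Closer to our setting, Berdnikova et al. (2004) constructed projection processes that converge to quasisolutions of inequality systems derived from unsolvable linear programs. Censor and Zur (2016) steered Cimmino's method toward least squares solutions of reduced cost, without a guarantee of minimality. The idea of raising a cost level from below inside a least squares function is due to Morrison (1968); see Popov (2013) for a least squares method adapted to infeasible programs.

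In the present paper one fixed function is minimized, no parameter is updated, and all variables converge. We know of no earlier result that locates the optimality of the limit in the accuracy of the inner solver. Section 2 contains the analysis, much of which applies to general infeasible linear programs. Section 3 gives two worked examples.

## 2. Algorithm Han with a truncated projection-based solver and the cost of its limit

In this section (1.3) is any linear program with infeasible primal and $D\ne\emptyset$. We suppose that $c\ne0$ and that $B$ has no zero rows or columns. Norms are Euclidean or spectral, and $R(\cdot)$ and $N(\cdot)$ denote range and null space.

Write the primal rows as $Py\le q$, with $P=[-B;-I]$ and $q=(-h,0)$. Let $Y$ be the set of minimizers of $\|(Py-q)_+\|$, which is nonempty (Han, 1980). We call its elements *least squares plans*. The following facts are standard.

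**Lemma 1** *The vector $r=(Py-q)_+\ne0$ is the same for all $y\in Y$. Moreover, $P^Tr=0$, $Y=\{y:Py\le q+r\}$, and for every $y$*

$$\langle r,Py-q\rangle=\|r\|^2,\qquad\|(Py-q)_+-r\|^2\le\|(Py-q)_+\|^2-\|r\|^2.\tag{2.1}$$

**Proof.** Define $r$ at one minimizer. Stationarity gives $P^Tr=0$, so $\langle r,Py-q\rangle$ is constant and equals $\|r\|^2$. Since $r\ge0$, we get $\langle r,(Py-q)_+\rangle\ge\|r\|^2$, which is the inequality in (2.1). Thus every minimizer has residual $r$ and satisfies $Py\le q+r$. Conversely, $Py\le q+r$ implies $0\le(Py-q)_+\le r$. ∎

Split $r=(r',r'')$ according to the two blocks of $P$. Lemma 1, with $y=0$ in (2.1), gives

$$r'\ge0,\qquad B^Tr'=-r''\le0,\qquad\langle h,r'\rangle=\|r\|^2>0.\tag{2.2}$$

For $w\in D$ and $y\in Y$ we have $\langle c,y\rangle\ge\langle w,h-r'\rangle-\langle c-B^Tw,r''\rangle$. Hence the minimal cost $c^*=\min_{y\in Y}\langle c,y\rangle$ exists.

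**Theorem 2** *For every $\gamma>0$ we have $\min f=\frac12\|r\|^2$, and the set of least squares solutions of (1.4) is*

$$X=\{(y,u):y\in Y,\ u\in\gamma D,\ \langle c,y\rangle\le\ell(u)\}.$$

*Every $y\in Y$, whatever its cost, is the first component of a point of $X$.*

**Proof.** The primal rows contribute at least $\frac12\|r\|^2$ to $f$, and $f$ has this value exactly on $X$. If $y\in Y$ and $w\in D$, then (2.2) shows that $(y,\gamma(w+tr'))\in X$ for all large $t$. ∎

For transportation problems we will assume (1.2) and

$$c_{ij}>0,\qquad s_i>0,\qquad\delta:=\frac{\Delta}{n+m}\le\min_jd_j.\tag{2.3}$$

The marginals $s_i+\delta$ and $d_j-\delta$ are then nonnegative and balanced. A nonnegative plan with these marginals violates each demand row and each upper supply row by $\delta$, and this residual lies in $N(P^T)$. It is therefore $r$, and Lemma 1 gives

$$Y=\Big\{y\ge0:\sum_jy_{ij}=s_i+\delta,\ \sum_iy_{ij}=d_j-\delta\Big\},\qquad\|r\|=\frac{\Delta}{\sqrt{n+m}},\qquad c^*>0.\tag{2.4}$$

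We return to the general case and fix some constants, none of which depends on $\gamma$. By Hoffman (1952), every matrix $F$ has a constant $H$ such that $\operatorname{dist}(z,\{z':Fz'\le a\})\le H\|(Fz-a)_+\|$ for all $z$ and $a$, provided that the set is nonempty.

- $H\ge1$ is a common Hoffman constant of $P$, $[P;c^T]$ and $[B^T;-I]$.
- $\chi\ge1$ bounds the norms of the pseudoinverses of all row submatrices of $[P;c^T]$.
- $L=\|B\|^2+\|c\|^2+2$ and $\eta=1/(32LH^2)$.
- $\kappa=(1+\|r\|^2/r_{\min}^2)^{1/2}$, where $r_{\min}$ is the smallest positive entry of $r$.
- $M$ is the number of rows of $A$, and $\nu$ is the smallest of $1$, $\|c\|$ and the norms of the rows and columns of $B$.

Put $\varepsilon=\|h\|/\gamma$, so that $|\ell(u)|\le\varepsilon\|u\|$. Unless otherwise stated, we suppose from now on that

$$\gamma\ge5H\|h\|.\tag{2.5}$$

Then $\|A\|^2\le L$. Let $\bar r$ be $r$ extended by zeros to all rows of $A$, so that $A^T\bar r=0$. We measure the error by

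$$e(x):=\big(2f(x)-\|r\|^2\big)^{1/2}\ \ge\ \|(Ax-b)_+-\bar r\|,\tag{2.6}$$

where the inequality follows from (2.1).

To describe the inner solvers, fix $\omega\in(0,2)$ and $w_{\min}>0$, independently of $\gamma$. A *sweep* for a matrix $G$ with right hand side $a$ takes $p=p_0$ to $p'=p_\tau$ through $\tau\le M$ updates

$$p_t=p_{t-1}+\omega G^TW_t(a-Gp_{t-1}),\qquad t=1,\dots,\tau.\tag{2.7}$$

The $W_t$ are nonnegative diagonal matrices with disjoint supports and $\|W_t^{1/2}G\|\le1$. Their sum $W$ gives weight at least $w_{\min}$ to every nonzero row of $G$.

**Algorithm Extended Sweeps (ES)** for $\|Gp-z\|=\min$.

*Initialization:* $z^{(0)}=z$, $p^{(0)}=0$.

*Iterative step:* obtain $z^{(j)}$ from $z^{(j-1)}$ by a sweep for $G^T$ with right hand side $0$. Then obtain $p^{(j)}$ from $p^{(j-1)}$ by a sweep for $G$ with right hand side $z-z^{(j)}$.

Taking one row per update, with weight $\|G_i\|^{-2}$, gives **KE**. A single update with weights $(\sum_j n_jG_{ij}^2)^{-1}$, where $n_j$ counts the nonzero entries of column $j$, gives **DWE** with the sparsity weights of Censor et al. (2001). In the latter case $\|W^{1/2}G\|\le1$ by the Cauchy–Schwarz inequality. For submatrices of $A$ and their transposes, both methods admit $w_{\min}=1/(ML)$.

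Our outer algorithm is that of Carp et al. (2016) with two safeguards, in Steps 2 and 3.

**Algorithm HES** *Given $x^0$ and $J\ge1$, repeat for $k=0,1,\dots$:*

**Step 1.** *Put $I=I(x^k)$. Let $p^k$ be the result of $J$ iterations of **ES** with $G=A_I$ and $z=b_I-A_Ix^k$.*

**Step 2.** *Find the smallest minimizer $\lambda^k$ of $f(x^k+\lambda p^k)$ on $[0,1]$.*

**Step 3.** *Let $x^{k+1}$ be whichever of $x^k+\lambda^kp^k$ and $x^k-f'(x^k)/L$ has the smaller value of $f$, the first in case of a tie.*

We write $x^k=(y^k,u^k)$, $e_k=e(x^k)$ and $\ell_k=\ell(u^k)$, and we put

$$\beta=\min\Big\{1,\frac{\omega(2-\omega)w_{\min}}{16M^2}\Big\},\quad\Gamma=\frac{2+\omega}{(2-\omega)\nu^2},\quad\zeta=\frac{J\|h\|^2}{\gamma^2},\quad\theta=64\kappa LH^2\sqrt{\Gamma\zeta}.\tag{2.8}$$

The letter $C$ will denote positive constants independent of $\gamma$, $J$ and $k$.

**Lemma 2** *Suppose that in (2.7) either $a=0$ or all weights are at most $\nu^{-2}$. Then $p'-p\in R(G^T)$ and*

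$$\|p'\|^2\le\|p\|^2-\beta\|Gp\|^2+\Gamma\|a\|^2,\qquad\max_t\|p_t\|^2\le\|p\|^2+\Gamma\|a\|^2.\tag{2.9}$$

*The bound on the weights holds when $G=(G_y,G_u)$ is a row submatrix of $A$. In that case, if the $y$-part $p_y$ of $p$ belongs to $R(G_y^T)$, then so does $p'_y$, and*

$$\|p_y'\|^2\le\Big(1-\frac{\beta}{\chi^2}\Big)\|p_y\|^2+\Gamma\big(\|a\|+\varepsilon\max_t\|p_t\|\big)^2.\tag{2.10}$$

**Proof.** The range statements are clear from (2.7). Write $\|a\|_W=\|W^{1/2}a\|$ and $\sigma_t=\|a-Gp_{t-1}\|_{W_t}$. Then $\|p_t-p_{t-1}\|\le\omega\sigma_t$, and expanding the square gives

$$\|p_t\|^2-\|p_{t-1}\|^2\le2\omega\|a\|_{W_t}\sigma_t-\omega(2-\omega)\sigma_t^2\le\frac{2\omega}{2-\omega}\|a\|_{W_t}^2-\frac{\omega(2-\omega)}2\sigma_t^2.$$

Summation proves the second inequality in (2.9). Next,

$$\|a-Gp\|_{W_t}\le\sigma_t+\|p_{t-1}-p\|\le2\sum_i\sigma_i.$$

Hence $\|a-Gp\|_W^2\le4M^2\sum_i\sigma_i^2$, and

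$$w_{\min}\|Gp\|^2\le\|Gp\|_W^2\le8M^2\sum_i\sigma_i^2+2\|a\|_W^2.$$

Inserting this in the summed estimate proves the first inequality in (2.9).

The rows of $A$ have norm at least $\nu$, so $\|W_t^{1/2}G\|\le1$ bounds their weights by $\nu^{-2}$. The dual rows of $G_y$ and the primal rows of $G_u$ vanish, and the gap row occurs in at most one update $t$. Thus $p_y$ undergoes a sweep for $G_y$ with the same weights. Its right hand side is $a$, with the gap entry increased by $\ell((p_{t-1})_u)$. Now (2.10) follows from (2.9) and $\|G_yp_y\|\ge\|p_y\|/\chi$. ∎

**Lemma 3** *The iterates of **HES** satisfy*

$$\|x^{k+1}-x^k\|\le2\kappa\sqrt{\Gamma J}\,e_k,\qquad|\ell_{k+1}-\ell_k|\le\eta\theta e_k,\qquad\|y^{k+1}-y^k\|\le C(1+\sqrt\zeta)\,e_k.\tag{2.11}$$

**Proof.** Let $\rho=(Ax^k-b)_+$, so that $z=-\rho_I$. Let $\hat z$ be the orthogonal projection of $z$ onto $R(G)$. We claim that $\|\hat z\|\le\kappa e_k$.

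If $I$ contains the support of $\bar r$, then $G^T\bar r_I=0$, and $\|\hat z\|\le\|\rho-\bar r\|\le e_k$. Otherwise $\rho_i=0<\bar r_i$ for some $i$, and (2.6) gives $e_k\ge r_{\min}$. Then $\|z\|^2=\|r\|^2+e_k^2\le\kappa^2e_k^2$. This proves the claim.

The column sweeps are linear, fix $N(G^T)$ and preserve $R(G)$. Therefore

$$z-z^{(j)}=\hat z-\hat z^{(j)},\tag{2.12}$$

where $\hat z^{(j)}\in R(G)$ is the result of $j$ column sweeps applied to $\hat z$. By (2.9), the vector (2.12) has norm at most $2\kappa e_k$. Again by (2.9), all vectors produced during the $J$ row sweeps have norm at most $2\kappa\sqrt{\Gamma J}\,e_k$. Summing the geometric series in (2.10), we get

$$\|p^k_y\|\le2\kappa\chi\sqrt{\Gamma/\beta}\,\big(1+\sqrt{\Gamma\zeta}\big)e_k.$$

The gradient step has length $\|A^T(\rho-\bar r)\|/L\le e_k$. Since $\lambda^k\in[0,1]$, the first and third bounds follow. The second follows from the first on multiplying by $\varepsilon$. ∎

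The next lemma distinguishes two speeds. The error always decreases geometrically, and its rate is independent of $\gamma$ unless $\ell_k$ lies well below $c^*$.

**Lemma 4** *Let $K=H+\gamma(1+H\sqrt L)/\|r\|$. Then*

*(i) $e_{k+1}\le\big(1-\frac1{8LK^2}\big)e_k$ for all $k$;*

*(ii) $e_{k+1}\le(1-\eta)e_k$ whenever $\ell_k\ge c^*-e_k/2$.*

**Proof.** We may assume that $e_k>0$. The function $f$ is convex and $f'$ is $L$-Lipschitz. Hence Step 3 gives, for every $\bar x$,

$$e_{k+1}^2\le e_k^2-\frac{\|f'(x^k)\|^2}{L},\qquad e_k^2-e(\bar x)^2\le2\|f'(x^k)\|\,\|x^k-\bar x\|.\tag{2.13}$$

Let $\bar u$ be the point of $\gamma D$ nearest to $u^k$. Note that $(Py-q-r)_+\le|(Py-q)_+-r|$ componentwise.

(i) Let $\bar y$ be the point of $Y$ nearest to $y^k$. Hoffman's bound and (2.6) give $\|x^k-(\bar y,\bar u)\|\le He_k$. Consequently

$$\langle c,\bar y\rangle-\ell(\bar u)\le g:=(1+H\sqrt L)e_k.$$

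By (2.2), the point $\bar x=(\bar y,\bar u+\gamma g\,r'/\|r\|^2)$ belongs to $X$, and $\|x^k-\bar x\|\le Ke_k$. So (2.13) gives $\|f'(x^k)\|\ge e_k/(2K)$, and (i) follows.

(ii) Put $t=\max\{c^*,\ell_k\}$. Now let $\bar y$ be the point nearest to $y^k$ in the nonempty set $\{y\in Y:\langle c,y\rangle\le t\}$, and let $\bar x=(\bar y,\bar u)$. The number $(\langle c,y^k\rangle-t)_+$ is at most the violation of the gap row. Therefore we again have $\|x^k-\bar x\|\le He_k$. By the hypothesis and (2.5),

$$e(\bar x)=(\langle c,\bar y\rangle-\ell(\bar u))_+\le t-\ell_k+\varepsilon He_k\le0.7\,e_k.$$

Hence (2.13) gives $\|f'(x^k)\|\ge e_k/(4H)$ and $e_{k+1}^2\le(1-2\eta)e_k^2$. ∎

**Theorem 3** *Assume (2.5). For every $J\ge1$ and every $x^0$, the iterates of **HES** converge linearly to a point $(y^\infty,u^\infty)\in X$. If $\theta\le1/4$, then*

$$c^*\le\langle c,y^\infty\rangle\le\max\{c^*,\ \ell(u^0)+\theta e(x^0)\}.\tag{2.14}$$

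*In particular, if $\theta\le1/4$ and $\ell(u^0)+\theta e(x^0)\le c^*$, then $y^\infty$ is a cheapest least squares plan.*

**Proof.** By Lemmas 3 and 4(i), the step lengths are bounded by a convergent geometric series and $e_k\to0$. This proves the first assertion.

Put $\Psi_k=\ell_k+\theta e_k$. If $\ell_k<c^*-e_k/2$, then (2.11) and $e_{k+1}\le e_k$ give

$$\Psi_{k+1}\le\ell_k+\eta\theta e_k+\theta e_k\le\ell_k+e_k/2\le c^*.$$

Otherwise Lemma 4(ii) applies, and

$$\Psi_{k+1}\le\ell_k+\eta\theta e_k+\theta(1-\eta)e_k=\Psi_k.$$

Thus $\ell_k\le\Psi_k\le\max\{c^*,\Psi_0\}$ for all $k$. The limit belongs to $X$, so $c^*\le\langle c,y^\infty\rangle\le\ell(u^\infty)$, and (2.14) follows. ∎

**Corollary 1** *Consider a transportation problem satisfying (1.2) and (2.3), and start **HES** at $x^0=(y^0,0)$. There is $\zeta_0>0$, independent of $\gamma$ and $J$, such that $y^\infty$ is a cheapest least squares plan whenever $\zeta\le\zeta_0$. For integer costs, $n,m\ge2$, $x^0=0$, and **KE** with $\omega=1$, it suffices that*

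$$\gamma\ge444\,\sqrt{n+m+1}\;L\,(nm)^3\,\|c\|_1^2\,\|h\|\sqrt J.\tag{2.15}$$

**Proof.** We have $\ell_0=0<c^*$, and $e_0$ is independent of $\gamma$ because $0\in\gamma D$. The conditions $\theta\le1/4$ and $\theta e_0\le c^*$ therefore hold for small $\zeta$. The first of them implies (2.5).

For (2.15), recall that a matrix with $N$ columns has Hoffman constant $N^{3/2}\Lambda$ if the inverses of its nonsingular submatrices have entries bounded by $\Lambda$ in absolute value (Schrijver, 1986, Theorem 10.5). The matrices $P$ and $[B^T;-I]$ are totally unimodular. Expansion along the cost row shows that the minors of $[P;c^T]$ are integers bounded by $\|c\|_1$. We may thus take $H=(nm)^{3/2}\|c\|_1$, which also exceeds $(m+2n)^{3/2}$. Since $\kappa=\sqrt{n+m+1}$ and $\Gamma=3$, condition (2.15) gives $\theta\le1/4$.

Finally,

$$e(0)^2=\|d\|^2+\|s\|^2-(n+m)\delta^2=\sum_j(d_j-\delta)^2+\sum_i(s_i+\delta)^2\le2(c^*)^2,$$

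because every unit shipped costs at least $1$. Hence $\theta e_0\le c^*$. ∎

We now show that the restriction $J=O(\gamma^2)$ in Theorem 3 has the right order, for every solver of type **ES**.

**Theorem 4** *Consider a transportation problem satisfying (1.2) and (2.3). Let $y^0$ be any vertex of $Y$ with cost $c^0>c^*$, for instance a most expensive one. There are $w\in D$ with $\langle h,w\rangle=0$ and constants $\zeta_1,\zeta_2,\alpha,C>0$, all independent of $\gamma$ and $J$, such that the following hold for $x^0=(y^0,\gamma w)$.*

*(i) For every $\gamma>0$, **H** reaches a least squares solution in one iteration, and its plan is $y^0$.*

*(ii) If $\zeta\le\zeta_1$, the limit of **HES** satisfies $\langle c,y^\infty\rangle=c^*$.*

*(iii) If (2.5) holds and $\zeta\ge\zeta_2$, the limit of **HES** satisfies $\|y^\infty-y^0\|\le C\exp(-\alpha\zeta/4)$.*

**Proof.** Corresponding to the three blocks of $h=(d,s,-s)$, let

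$$w=V\,(\mathbf 1,\ \mathbf 1,\ (1+\varphi)\mathbf 1),\qquad\varphi=\frac{\sum_jd_j}{\sum_is_i}>1.$$

Then $\langle h,w\rangle=0$, and every entry of $B^Tw$ equals $V(1-\varphi)$. Fix $V>0$ so large that both $w$ and $w'=w+c^0h/\|h\|^2$ satisfy all the inequalities of $D$ strictly.

(i) The set $I(x^0)$ consists of the gap row and the set $S$ of rows of $Py\le q+r$ that are tight at $y^0$. Since $y^0$ is a vertex, $P_S$ has full column rank. Also $P_S^Tr_S=0$, because $S$ contains the support of $r$. Step 1 therefore minimizes

$$\|r\|^2+\|P_Sp_y\|^2+\big(c^0+\langle c,p_y\rangle-\ell(p_u)\big)^2.$$

The minimal norm solution is $p^*=(0,\gamma c^0h/\|h\|^2)$. We have $x^0+p^*=(y^0,\gamma w')\in X$, whereas $x^0+\lambda p^*$ violates the gap row for $\lambda<1$. So $\lambda^0=1$.

(ii) Here $\ell_0=0$ and $e_0=c^0$. Theorem 3 applies as soon as $\theta\le\min\{1/4,c^*/c^0\}$.

(iii) We first compare $p^*$ with the direction computed at $x^0$. Let $G=A_{I(x^0)}$. Solving a consistent system with matrix $G$ first for $p_y$ and then for $p_u$ shows that

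$$\|G^+\|\le\chi+\frac{1+\chi\|c\|}{\varepsilon}\le\frac{C_0}{\varepsilon},\qquad C_0=\chi(2+\|c\|).$$

Put $\alpha=\beta/C_0^2$ and $\mu=1-\alpha\varepsilon^2$. Then $\mu\ge1-\beta/(4\chi^2)$.

In (2.12) we have $\hat z=Gp^*$ and $\|\hat z\|=c^0$. So (2.9), applied to $G^T$, gives $\|\hat z^{(j)}\|^2\le\mu^j(c^0)^2$. The error $\xi^{(j)}=p^{(j)}-p^*$ belongs to $R(G^T)$. It arises from $\xi^{(j-1)}$ by a sweep with right hand side $-\hat z^{(j)}$. By (2.9) and induction,

$$\|\xi^{(j)}\|^2\le\mu\|\xi^{(j-1)}\|^2+\Gamma\mu^j(c^0)^2\le\mu^j\Big(\frac{C_0^2}{\varepsilon^2}+\Gamma j\Big)(c^0)^2.$$

The intermediate errors of sweep $j$ obey the last bound with $\mu^{j-1}$ in place of $\mu^j$. Since $\xi_y^{(0)}=0$, inequality (2.10) yields

$$\|\xi_y^{(J)}\|^2\le C(1+\zeta)\sum_{j=1}^J\Big(1-\frac\beta{\chi^2}\Big)^{J-j}\mu^{j-1}\le C(1+\zeta)\,\frac{4\chi^2}{3\beta}\,\mu^J.$$

Because $\mu^J\le\exp(-\alpha\zeta)$, we conclude that

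$$\|\xi_y^{(J)}\|+\varepsilon\|\xi^{(J)}\|\le C\vartheta,\qquad\vartheta:=\sqrt{1+\zeta}\,\exp(-\alpha\zeta/2).\tag{2.16}$$

Next we locate $x^1$. We have $x^0+p^{(J)}=(y^0,\gamma w')+\xi^{(J)}$. For large $\zeta$ its dual part lies in $\gamma D$, by (2.16) and because $w'$ is interior to $D$. Its gap row is violated by at most $C\vartheta$. Its primal rows contribute at most $L\|\xi_y^{(J)}\|^2$ to $e^2$, since $y^0\in Y$. Thus $e(x^0+p^{(J)})\le C\vartheta$, and Step 2 can only improve this value.

The plan of the gradient candidate is $y^0-c^0c/L$. It is independent of $\gamma$ and $J$, and it lies outside $Y$ because its total shipment is too small. So the error of that candidate is bounded away from zero, and for large $\zeta$ Step 3 selects $x^1=x^0+\lambda^0p^{(J)}$. Hence

$$e_1\le C\vartheta,\qquad\|y^1-y^0\|\le C\vartheta,\qquad\ell_1\ge\langle c,y^1\rangle-e_1\ge c^0-C\vartheta.$$

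It remains to bound the later steps. Suppose that $\ell_1,\dots,\ell_k\ge c^*$. Lemma 4(ii) gives $e_j\le(1-\eta)^{j-1}e_1$ for $1\le j\le k+1$. Then, by (2.11),

$$\ell_{k+1}\ge\ell_1-\theta e_1\ge c^0-C(1+\sqrt\zeta)\vartheta\ge c^*,$$

provided that $\zeta$ is large enough. By induction these estimates hold for all $k$. Summing the third bound in (2.11), we obtain $\|y^\infty-y^0\|\le C(1+\sqrt\zeta)\vartheta$, which proves (iii). ∎

**Remark 1** *The proof of Theorem 3 uses only the first two bounds in (2.11) and the inequalities (2.13). It therefore also covers the plain gradient iteration $x^{k+1}=x^k-f'(x^k)/L$, with $J=1$ in (2.8). Deriving a linear rate from an error bound, as in Lemma 4(i), is a standard technique (Luo and Tseng, 1993).*

## 3. Numerical examples

The values below come from exact formulas and are rounded only for display.

We first take the $7\times7$ problem **P** of Carp et al. (2016, Table 2). Here $\Delta=145$ and $\delta=145/14$, so (2.4) gives the minimal residual $145/\sqrt{14}=38.7529$. This is the value they report with **KE**. The smaller value $38.7002$, reported with **DWE**, cannot be attained by (1.4). Table 1 lists two plans of $Y$. By Theorem 2, both extend to least squares solutions of the full system.

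Table 1: Nonzero shipments of two least squares plans for problem **P**

| $i$ | Plan I | Plan II |
|---|---|---|
| 1 | $y_{12}=175-3\delta,\ y_{13}=540-\delta,\ y_{16}=480-9\delta$ | $y_{16}=270+2\delta,\ y_{17}=780-\delta$ |
| 2 | $y_{24}=350+\delta$ | $y_{26}=350+\delta$ |
| 3 | $y_{34}=110-2\delta,\ y_{35}=180+5\delta,\ y_{37}=180-2\delta$ | $y_{35}=260+5\delta,\ y_{36}=210-4\delta$ |
| 4 | $y_{41}=455-\delta,\ y_{42}=145+2\delta$ | $y_{44}=100+7\delta,\ y_{45}=500-6\delta$ |
| 5 | $y_{57}=600+\delta$ | $y_{53}=240+9\delta,\ y_{54}=360-8\delta$ |
| 6 | $y_{65}=480+\delta$ | $y_{62}=180+11\delta,\ y_{63}=300-10\delta$ |
| 7 | $y_{75}=100-7\delta,\ y_{76}=350+8\delta$ | $y_{71}=455-\delta,\ y_{72}=140-12\delta$ |
| **cost** | **15336.07** | **33027.86** |

Plan I is a cheapest one. Indeed, the source potentials $\pi=(0,-4,-1,2,-2,-4,1)$ and destination potentials $v=(2,3,4,7,6,5,4)$ satisfy $\pi_i+v_j\le c_{ij}$, with equality on its support. After rounding it is the plan published by Carp et al. (2016, Table 4). Their plan is thus optimal, although the formulation equally admits Plan II, at more than twice the cost. Our bounds do not explain that particular run, which uses no scaling.

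The second example shows that **H** can miss the optimum with $\gamma=1$ and a start of the form $(y^0,0)$ used in that paper. Let

$$s=(10,10),\quad d=(100,100),\quad c=\begin{pmatrix}2&3\\3&2\end{pmatrix},\quad y^0=\begin{pmatrix}0&55\\55&0\end{pmatrix}.$$

The costs on $Y$ range from $220$ to $330$. By symmetry, the iterates have the form $y_{11}=y_{22}=a$, $y_{12}=y_{21}=55+\sigma-a$ and $u=(v,v,\pi,\pi,\pi',\pi')$. Their gap is

$$g=330+6\sigma-2a-200v-20\pi+20\pi'.$$

The first subproblem minimizes $2\sigma^2+a^2+v^2+\pi^2+\pi'^2+g^2/2$. Its solution lies on the line

$$(\sigma,a,v,\pi,\pi')=t\,(-3/2,\ 1,\ 100,\ 10,\ -10).$$

For $0\le t\le1/60$ we have $f-\min f=104.5\,t^2+\frac12(330-20411t)_+^2$ on this line. The line search therefore gives $t=330\cdot20411/(20411^2+209)\approx0.01617$.

The active rows are now the demand rows, the upper supply rows, the rows $\pi'\ge0$ and the gap row. The minimal norm direction restores $\sigma=\pi'=g=0$ and leads to

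$$a=1.75\,t+\xi,\quad v=100t+200\xi,\quad\pi=10t+20\xi,\qquad\xi=\frac{207.5+209/20411}{40402}\,t.$$

Since $v+\pi\approx1.797<2$, this point belongs to $X$, and the step length is $1$. Thus **H** finishes after two iterations with cost $330-2a\approx329.94$.

From the same start, $e_0=330$ for every $\gamma$. By Theorem 3, **HES** converges to the plan of cost $220$ whenever $\theta\le1/4$.

## 4. Conclusions

For an infeasible linear program with feasible dual, the least squares solutions of the primal-dual system place no restriction on the cost of a least squares plan. A truncated projection solver can supply the missing selection. When $J/\gamma^2$ is small and the dual objective starts below the minimal cost, it never crosses that value, and the limit plan is exactly optimal. For transportation problems satisfying (2.3) with nonconstant cost on $Y$, this guarantee fails once $J/\gamma^2$ is large, for **KE** and **DWE** alike.

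The positive results use the two safeguards of **HES**, and we make no such claim for the unrestricted line search. The constant in (2.15) is large, and we do not claim that the method is faster than a two-stage computation.

## References

[1] ANDREWS, R., CARPENTIER, J., TAYLOR, A., 2025. Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms, arXiv:2506.22428.

[2] APPLEGATE, D., DÍAZ, M., LU, H., LUBIN, M., 2021. Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming, arXiv:2102.04592.

[3] BERDNIKOVA, E. A., EREMIN, I. I., POPOV, L. D., 2004. Distributed Fejér processes for systems of linear inequalities and problems of linear programming, *Avtomatika i Telemekhanika*, no. 2, pp. 16-32.

[4] CARP, D., POPA, C., SERBAN, C., 2015. Modified Han algorithm for inconsistent linear inequalities, *Carpathian J. Math.*, 31(1).

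[5] CARP, D., POPA, C., SERBAN, C., 2016. A general iterative solver for unbalanced inconsistent transportation problems, *Archives of Transport*, 37(1), DOI 10.5604/08669546.1203199.

[6] CENSOR, Y., GORDON, D., GORDON, R., 2001. Component averaging: an efficient iterative parallel algorithm for large and sparse unstructured problems, *Parallel Computing*, 27(6), pp. 777-808.

[7] CENSOR, Y., ZUR, Y., 2016. Linear superiorization for infeasible linear programming, arXiv:1612.06997.

[8] CHICHE, A., GILBERT, J. Ch., 2016. How the augmented Lagrangian algorithm can deal with an infeasible convex quadratic optimization problem, *J. Convex Analysis*, 23(2), pp. 425-459.

[9] HAN, S. P., 1980. Least squares solution of linear inequalities, Tech. Rep. TR-2141, Mathematics Research Center, University of Wisconsin-Madison.

[10] HOFFMAN, A. J., 1952. On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards*, 49(4), pp. 263-265.

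[11] LUO, Z.-Q., TSENG, P., 1993. Error bounds and convergence analysis of feasible descent methods: a general approach, *Annals of Operations Research*, 46, pp. 157-178.

[12] MALITSKY, Y., 2017. The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems, arXiv:1706.02602.

[13] MORRISON, D. D., 1968. Optimization by least squares, *SIAM J. Numer. Anal.*, 5(1), pp. 83-88.

[14] POPA, C., 1998. Extensions of block-projections methods with relaxation parameters to inconsistent and rank-deficient least-squares problems, *BIT*, 38(1), pp. 151-176.

[15] POPA, C., 2010. Extended and constrained diagonal weighting algorithm with applications to inverse problems in image reconstruction, *Inverse Problems*, 26(6).

[16] POPOV, L. D., 2013. On the adaptation of the least squares method to improper problems of mathematical programming, *Trudy Inst. Mat. i Mekh. UrO RAN*, 19(2), pp. 247-255.

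[17] SCHRIJVER, A., 1986. *Theory of Linear and Integer Programming*, Wiley, Chichester.
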